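# Newton-Type Optimal Thresholding and the Price of Conditioning in Sparse Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth optimization, Newton steps remove the dependence on conditioning. We determine how far this is possible under a sparsity constraint. In the worst case it is impossible: for matrices of condition number $\kappa$, it is NP-hard to match the residual of the best $k$-sparse vector using $ck\kappa/\log^2\kappa$ nonzeros. This proves a conjecture of Axiotis and Sviridenko under $\mathrm P\ne\mathrm{NP}$; it was previously known under the Small-Set Expansion Hypothesis. The situation changes when the nonzeros of the signal carry a random relative perturbation of size $\delta\le1$. We propose a Newton-type optimal thresholding algorithm that then matches the residual of the signal using $kn^{o(1)}/\delta$ nonzeros, for every matrix and every support, and we show that the exponent of $1/\delta$ cannot be lowered. Up to subpolynomial factors, the sparsity overhead of efficient algorithms is therefore $\min\{\kappa,1/\delta\}$.

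## 1 Introduction

Many tasks in compressed sensing, signal processing and statistics ask for a vector with few nonzeros that explains given linear data [13]. The basic model is

$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, and $y=Ax+\eta$ consists of noisy measurements of a $k$-sparse signal $x$.

Algorithms for (1) include convex, greedy, thresholding and Bayesian methods. Among thresholding methods, the optimal $k$-thresholding of Zhao [23] retains the entries that give the smallest residual, rather than the largest entries. Meng and Zhao [16] applied it to the Newton-type point

$$x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p).\tag{2}$$

Their guarantees, like those for a later Newton-type scheme [19], need a small restricted isometry constant. The analysis in [16] also needs $\epsilon>\|A\|_2^2$, so that $A^TA+\epsilon I$ is within a factor two of a multiple of the identity. Yet the usual reason for taking a Newton step is its insensitivity to conditioning. It is natural to ask whether any efficient method can keep this advantage under a sparsity constraint.

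Since (1) is NP-hard [17], one allows the output to have $rk$ nonzeros and asks it to fit $y$ as well as the $k$-sparse target does, up to a tolerance. We call $r$ the *ratio*. Let $\kappa$ be the condition number of $A^TA$. Axiotis and Sviridenko [2] attained $r=O(\kappa)$, even with $\kappa$ replaced by the smaller condition number restricted to sparse vectors. They conjectured [2, Conjecture 27] that no polynomial-time algorithm attains a smaller power of it.

Lin, Mirrokni and Woodruff [15] recently derived this conjecture from the Small-Set Expansion Hypothesis. The earlier hardness results [1, 12] do not control $\kappa$, and [22] concerns outputs that are exactly $k$-sparse.

Randomness in the signal can replace some assumptions on $A$. With random supports and signs, coherence and norm bounds suffice [4]. With a random support alone, Chandrasekaran, Meka and Stavropoulos [5] obtained prediction guarantees for arbitrary matrices from $\mathrm{poly}(k,\log n)$ samples. Wipf and Rao [21] treated signals with widely separated magnitudes. Here we keep both the matrix and the support arbitrary and perturb only the values, as in smoothed analysis [3, 18].

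The purpose of this paper is to establish three results.

1. The ratio $c\kappa/\log^2\kappa$ is NP-hard to attain (Theorem 2).
2. If $x_j=\bar x_j(1+\delta g_j)$ with independent standard Gaussians $g_j$, a Newton-type adaptive optimal thresholding (NTAOT) algorithm attains the ratio $(1+1/\delta)\,n^{o(1)}$ for every $A$ (Theorem 1).
3. The hardness in item 1 persists, under randomized reductions, for every $\delta\le1/\kappa$ (Theorem 3).

Several ingredients come from elsewhere. The algorithm uses an adaptive diagonal regularizer as in [2, 21], a scaling in the spirit of Forster [11], Clarkson's reweighting [6], region growing [14] and ridge leverage sampling [7]. Noisy thresholds and $L^q$ measures of information leakage are tools from adaptive data analysis [8, 9]. The lower bound iterates a constant gap as in [1]; its new feature is a layered composition whose operator norm stays bounded.

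The algorithm is given in Section 2 and analyzed in Section 3. The lower bounds are proved in Section 4, which can be read independently.

## 2 Algorithms

We first fix some notation. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e$ for a vector of ones, $t_+=\max\{t,0\}$, and $w(Q)=\sum_{i\in Q}w_i$. The letter $C$ denotes absolute constants. The columns of $A$ are $a_i$, scaled so that $\|a_i\|\le1$.

We replace $\epsilon I$ in (2) by a diagonal matrix. For $\gamma\in\mathbb R^n_+$ put
$$\Gamma=\operatorname{diag}(\gamma),\qquad M=(I+A\Gamma A^T)^{-1},\qquad\|v\|_M^2=v^TMv.$$
For $\gamma>0$, the Newton-type point $(A^TA+\Gamma^{-1})^{-1}A^Ty$ minimizes $\|y-Az\|^2+\sum_iz_i^2/\gamma_i$, and the minimum is $E:=\|y\|_M^2$. Define
$$d_i=\|a_i\|_M,\qquad\tau_i=\gamma_id_i^2,\qquad u_i=\frac{a_i^TMy}{d_i},\qquad\rho_{il}=\frac{a_i^TMa_l}{d_id_l},$$
with $0/0=0$. Increasing $\gamma_i$ by $b$ replaces $M$ by

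$$M-\frac{Ma_ia_i^TM}{b^{-1}+d_i^2}.\tag{3}$$

Thus $u_i^2$ is the decrease of $E$ obtained by removing the penalty on $z_i$. Following the principle of optimal thresholding, we select indices by this decrease.

The input includes integers $1\le k<n$ and $1\le K\le n$, a magnitude bound $X$, and a tolerance $\varepsilon\in(0,X]$. Set
$$P=\lceil\log_2(5nX/\varepsilon)\rceil,\qquad\zeta=2^{-P},\qquad\nu=\lceil10\log_2(mnP)\rceil\ge30,$$
$$\Lambda=\exp\sqrt{5\log(n/k)\log\nu},\qquad L=\nu^6\Lambda,\qquad F=\lfloor K/(400\nu L)\rfloor.$$
An index is *open* if $d_i>\zeta$, and *closed* otherwise. Every index carries a weight $w_i$. The following routine keeps $\tau_i$ comparable to $w_i$ on the open indices. Let
$$c_s=2+s/\nu,\qquad\Delta_s=\sum_{i\text{ open}}(c_sw_i-\tau_i)_+,\qquad 0\le s\le\nu.$$

**Algorithm 1** Balancing

1. *Release* all currently open $i$ with $w_i>1/6$, that is, add $\zeta^{-2}$ to $\gamma_i$.
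2. Choose the smallest even $s\le\nu-2$ with $\Delta_{s+2}\le2\Delta_s+1$.
3. While some open $i$ has $\tau_i<c_sw_i$, take the first such $i$ and *raise* $\gamma_i$ until $\tau_i=c_{s+1}w_i$. Let $Q$ be the set of raised indices.
4. Multiply $w_i$ by $1+1/(40\nu^2)$ for every $i\in Q$.

**Algorithm 2** Newton-Type Adaptive Optimal Thresholding (NTAOT)

- Input: $A,y,k,K,X,\varepsilon$. If $F<k$, output $0$. Otherwise set $\gamma=0$ and $w=(k/n)\mathbf e$, and call Algorithm 1.
- Iteration: for the levels $p=0,\dots,P$, put $\theta_p=2^{-p}X$ and sweep through the open indices in order. For each one, draw a fresh $\xi$ with $\mathbb P(\xi\le t)=1/(1+e^{-t})$ and test whether
$$|u_i|\ge(2+\xi/\nu)\,\theta_p.\tag{P$_1$}$$
 At the first success, *select* $i$: multiply $w_l$ by $1+L\rho_{il}^2$ for all open $l$, add $1$ to $w_i$, call Algorithm 1, and start a new sweep. A level is *completed* when a whole sweep selects nothing. Leave the iteration early after the $F$-th selection.
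- Thresholding: let $h=My$. If $A\Gamma A^Th=0$, output $0$. Otherwise put $\Pi=I-hh^T/\|h\|^2$ and $\Sigma=\Pi+A\Gamma A^T\succ0$. Include each $i$ in a set $H$ independently with probability
$$q_i=\min\{1,\ 8\nu\gamma_ia_i^T\Sigma^{-1}a_i\}.\tag{P$_2$}$$
- Output: a minimizer $\hat x$ of $\|y-Az\|$ subject to $\operatorname{supp}(z)\subseteq H$, or $0$ if $|H|>K$.

The output is always $K$-sparse. During the iteration, $y$ is used only through the outcomes of the tests (P$_1$), and the entries of $\gamma$ and $w$ never decrease.

## 3 Theoretical Analysis

We begin with the signal model.

**Definition 1.** Let $x$ be a random vector supported on a fixed set $S$ with $|S|\le k$. The pair $(x,\eta)$ is *$\phi$-smooth*, where $\phi\ge1$, if the following holds for each $j\in S$. Given $\eta$ and the other entries of $x$, the entry $x_j$ has a density bounded by $\phi$ times some even probability density that is nonincreasing on $[0,\infty)$.

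For example, let $\bar x$ be any $k$-sparse vector, and let $g$ be standard Gaussian and independent of $\eta$. Then $x_j=\bar x_jg_j$ is $1$-smooth, and $x_j=\bar x_j(1+\delta g_j)$ is $(1+1/\delta)$-smooth. In the lemmas of this section we assume $F\ge k$.

### 3.1 Analysis of the balancing step

**Lemma 1.**

(i) One has $\tau_i<1$, $\sum_i\tau_i=m-\operatorname{tr}M$ and $\sum_l\tau_l\rho_{il}^2\le1$. If $a_i\neq0$, then $\tau_i$ increases continuously to $1$ as $\gamma_i\to\infty$.

(ii) Suppose that $\gamma$ is increased only on $Q$. Then no $\|v\|_M$ increases, no $\tau_l$ with $l\notin Q$ increases, and $\tau(Q')$ does not decrease for any $Q'\supseteq Q$.

*Proof.* Let $b$ be the value of $d_i^2$ at $\gamma_i=0$. By (3), $\tau_i=\gamma_ib/(1+\gamma_ib)$. Moreover,
$$\sum_i\tau_i=\operatorname{tr}(MA\Gamma A^T)=m-\operatorname{tr}M,\qquad\sum_l\tau_l\rho_{il}^2=\frac{a_i^TMA\Gamma A^TMa_i}{d_i^2}\le1.$$
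Increasing $\gamma$ decreases $M$ in the semidefinite order. Hence $\sum_i\tau_i$ does not decrease, while its terms outside $Q$ do not increase. $\square$

In particular, a released index is closed, and a closed index stays closed.

**Lemma 2.** Algorithm 1 is well defined, and the following hold in every run of NTAOT.

(i) After each call, every open $i$ satisfies $w_i\le\tau_i\le3w_i$ and $w_i\le1/3$.

(ii) Each index is raised $O(\nu P)$ times in total, and in at most $6\nu^3$ calls.

(iii) At all times, $\sum_i\tau_i\le18LF$.

*Proof.* If no $s$ were admissible in Step 2, then $\Delta_s+1$ would more than double $\lfloor\nu/2\rfloor$ times. This is impossible, since $\Delta_s\le n/2$. A raise is possible because $c_{s+1}w_i\le1/2$.

Step 3 ends with $\tau_i\ge2w_i$ and $w_i\le1/6$ for open $i$. An index that has not been released satisfies $\tau_i\le3w_i$ initially and after each of its raises, and hence always. This proves (i).

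The first raise gives $\gamma_i\ge1/n$, and each later one multiplies $\gamma_i$ by at least $c_{s+1}/c_s\ge1+1/(3\nu)$. An open index has $\gamma_i<4^P$, which gives the first bound in (ii). The second follows from Step 4, since $1/n\le w_i\le1/6$ whenever $i$ is raised.

To prove (iii), let $W$ be the final total weight, and let $U$ be the sum over all calls of $w(Q)$, taken before Step 4. By (i) and Lemma 1(i), a selection adds at most $L+1$ to the total weight before its call to Algorithm 1. Thus

$$W\le k+(L+1)F+U/(40\nu^2).\tag{4}$$

Consider one call. After Step 3 we have $\tau(Q)\le c_{s+1}w(Q)$, so by Lemma 1(ii) the same holds before Step 3. With the values from Step 2, this gives

$$w(Q)/\nu\le\Delta_{s+2}\le2\Delta_s+1.\tag{5}$$

We claim that Step 3 decreases $\Psi:=\sum_{r=0}^\nu\Delta_r$ by at least $\Delta_s$. It makes $\Delta_r=0$ for $r\le s$. For $r>s$, let $O$ be the open set before Step 3, and write
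$$\sum_{i\in O}(c_rw_i-\tau_i)_+=c_rw(O)-\tau(O)+\sum_{i\in O}(\tau_i-c_rw_i)_+.$$
Here $\tau(O)$ does not decrease. In the last sum, the terms in $Q$ end at zero and the other terms do not increase. So $\Delta_r$ does not increase, which proves the claim.

Only two operations can increase $\Psi$. Adding weight $b$, including the initial weight, increases it by at most $3(\nu+1)b$. A release lowers the sum of the other $\tau_l$ by at most $1$, so it increases $\Psi$ by at most $\nu+1$. There are at most $6W$ releases and at most $W$ calls. Summing (5) yields
$$U\le\nu\,[18(\nu+1)W+W]\le20\nu^2W.$$
By (4), $W\le2(L+2)F\le3LF$. Finally, $\tau_i\le6w_i$ for every index, released or not. $\square$

### 3.2 Analysis of the selection step

The main difficulty is that $M$ depends on $y$. It may therefore adapt so that the other columns cancel a true column $a_j$ and hide it from (P$_1$). We show that this requires information about $x_j$, and that the tests which reveal such information also increase $w_j$. Below, $\|f\|_\nu$ is the norm of $L^\nu(\mathbb R)$.

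**Lemma 3.** Let $0\le f\in L^\nu(\mathbb R)$, let $v$ have oscillation at most $b$ on $\{f>0\}$, and let $\psi=1/(1+e^{-v})$. Then
$$\|f(1-\psi)\|_\nu+(1-\nu b^2)_+\|f\psi\|_\nu\le\|f\|_\nu.$$

*Proof.* We may assume $a:=\nu b^2<1$ and $\|f\|_\nu=1$. Take expectations with respect to the density $f^\nu$. If $\log\chi$ has oscillation at most $b'$, then Hoeffding's lemma and Jensen's inequality give
$$(\mathbb E\chi^\nu)^{1/\nu}\le e^{\nu b'^2/8}\,\mathbb E\chi.$$
Put $\bar\psi=\mathbb E\psi$. The oscillation of $\log\psi$ is at most $b\le1$, so $\sup\psi\le\min\{1,e\bar\psi\}$. The oscillation of $\log(1-\psi)$ is at most $b\sup\psi\le b(e\bar\psi)^{1/2}$. Hence the left side is at most
$$(1-\bar\psi)e^{ea\bar\psi/8}+(1-a)e^{a/8}\bar\psi\le(1-\bar\psi+a\bar\psi/2)+(1-a/2)\bar\psi=1.\qquad\square$$

NTAOT makes at most $n(F+P+1)\le n^2P$ tests. Let $\mathcal G$ be the event that the first $n^2P$ draws satisfy $|\xi|<\nu$. Then $\mathbb P(\mathcal G)\ge1-1/n$. On $\mathcal G$, an index selected at level $p$ has $|u_i|>\theta_p$, and every open index has $|u_i|\le3\theta_p$ when level $p$ is completed.

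**Lemma 4.** Fix an index $j$, a vector $y'$ and $\sigma\in(0,X]$. Run NTAOT on $y=y'+\sigma ga_j$, where $g$ is uniform on $[-1,1]$. Let $D_p=\sigma d_j/\theta_p$ at the completion of level $p$. Set $D_p=0$ if that level is not completed or $j$ is then closed. Then
$$\mathbb E\Big[1_{\mathcal G}\min\Big\{n,\sum_pD_p\Big\}\Big]\le C\nu^4\Lambda.$$

*Proof.* Let $D^*=\max_pD_p$. We first show that

$$\mathbb P(\mathcal G,\ D^*>2^s)\le54\Lambda\,2^{-s},\qquad s=0,\dots,\nu-1.\tag{6}$$

A *transcript* $\omega$ is a finite sequence of test outcomes. It determines $\gamma$, $w$, the level and the next index to be tested. Let $p_\omega(g)$ be its probability given $g$.

Let $\Omega_s$ be the set of transcripts that end at the completion of the first level with $D_p>2^s$, and let $\Omega_{-1}$ contain only the empty transcript. Each $\omega\in\Omega_s$ has a unique prefix $\omega_r\in\Omega_r$ for $r\le s$. We call the part from $\omega_{r-1}$ to $\omega_r$ *epoch* $r$. Since $\sigma d_j/\theta_p$ starts at most $1$ and can only double between levels, it is at most $2^{r+1}$ throughout epoch $r$.

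For a fixed transcript, $u_i$ is affine in $g$ with slope $\sigma d_j\rho_{ij}$. For $\omega\in\Omega_s$, let $I_\omega$ be the set of $g\in[-1,1]$ for which $|u_j|\le3\theta_p$ at the end of $\omega$. For the empty transcript, take $[-1,1]$. In all cases $I_\omega$ is an interval of length at most $6\cdot2^{-s}$. With $f_\omega=p_\omega\prod_{r\le s}1_{I_{\omega_r}}$, Hölder's inequality gives

$$\mathbb P(\mathcal G,\ D^*>2^s)\le\frac12\sum_{\omega\in\Omega_s}\int f_\omega\le\frac12(6\cdot2^{-s})^{1-1/\nu}\sum_{\omega\in\Omega_s}\|f_\omega\|_\nu.\tag{7}$$

Let $b_r$ be the sum of $\rho_{ij}^2$ over the selections $i$ in epoch $r$. Each selection multiplies $w_j$ by $1+L\rho_{ij}^2$. Since $j$ is still open at the end of $\omega$, the product of these factors is at most $n/k$. Using $1+t\ge2^t$ on $[0,1]$, we obtain
$$b_r\le\nu,\qquad\prod_r(1+Lb_r)\le n/k.$$
Call epoch $r$ *hot* if $b_r>\nu^{-6}$. The number $T(\omega)$ of hot epochs satisfies $\Lambda^{T(\omega)}\le n/k$. By the choice of $\Lambda$,

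$$\nu^{5T(\omega)}\le\Lambda.\tag{8}$$

Fix $\omega'\in\Omega_{r-1}$ and cut $I_{\omega'}$ into $N$ equal cells. A test in epoch $r$ succeeds with probability $1/(1+e^{-v})$, where $v=\nu(|u_i|/\theta_p-2)$. On one cell, $v$ has oscillation at most $24\nu|\rho_{ij}|/N\le\nu^2|\rho_{ij}|/N$.

Starting from the restriction of $f_{\omega'}$ to a cell, apply Lemma 3 at each node of the finite tree leading to the extensions $\omega\in\Omega_r$ of $\omega'$. A failed test contributes the factor $1$, and a selection contributes $(1-\nu^5\rho_{ij}^2/N^2)_+$. Summing over the cells, we get
$$\sum_\omega\big(1-\nu^5b_r/N^2\big)_+\|f_\omega\|_\nu\le N\|f_{\omega'}\|_\nu.$$
Use $N=\nu^4$ for the extensions in which epoch $r$ is hot, and $N=1$ for the others. In both cases the bracket is at least $1-1/\nu$. Therefore
$$\sum_\omega\nu^{-5T(\omega)}\|f_\omega\|_\nu\le\frac{1+1/\nu}{1-1/\nu}\,\nu^{-5T(\omega')}\|f_{\omega'}\|_\nu.$$
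There are at most $\nu$ epochs. By (8), $\sum_{\omega\in\Omega_s}\|f_\omega\|_\nu\le9\cdot2^{1/\nu}\Lambda$, and (7) gives (6).

It follows from (6) that
$$\mathbb E[1_{\mathcal G}\min\{2^\nu,D^*\}]\le1+54\nu\Lambda.$$
Consider consecutive completed levels at which $j$ is open and $\gamma_j$ has the same value. By Lemma 2(i) and the monotonicity of $w_j$, the value $d_j^2=\tau_j/\gamma_j$ falls by at most a factor $3$ over these levels. Hence their $D_p$ sum to at most $2\sqrt3D^*$. By Lemma 2(ii), $\sum_pD_p\le C\nu^3D^*$. Since $n\le2^\nu$, the lemma follows. $\square$

### 3.3 Analysis of NTAOT in noisy scenarios

We recall the matrix Chernoff bound [20]. If $Y_i$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le R$ and $\sum\mathbb EY_i=I$, then $\sum Y_i\succeq I/2$ with probability at least $1-me^{-1/(8R)}$. It implies that the thresholding step does not increase the objective value.

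**Lemma 5.** Given the outcome of the iteration, one has $\|y-A\hat x\|^2\le E$ with probability at least $1-2/n$.

*Proof.* Put $V=A\Gamma A^T$, so that $y=h+Vh$ and $E=\|h\|^2+h^TVh$. If $Vh=0$, then $E=\|y\|^2$ and we are done. Otherwise $\Sigma^{-1}\succeq M$ gives
$$\sum_i\gamma_ia_i^T\Sigma^{-1}a_i=m-\operatorname{tr}(\Pi\Sigma^{-1})\le m-\operatorname{tr}M+1\le18LF+1.$$
Thus $\mathbb E|H|\le K/2$, and $\mathbb P(|H|>K)\le e^{-K/6}\le1/n$.

Apply the matrix Chernoff bound to $\Pi+\sum_{i\in H}(\gamma_i/q_i)a_ia_i^T$, conjugated by $\Sigma^{-1/2}$. After the deterministic terms are split into small pieces, we may take $R=1/(8\nu)$. So this matrix dominates $\Sigma/2$ with probability at least $1-1/n$.

The residual $v=y-A\hat x$ is orthogonal to $a_i$ for $i\in H$. Hence $v^TVv\le v^T\Pi v\le\|v-h\|^2$. Using $2v^TVh\le v^TVv+h^TVh$, we conclude that
$$\|v\|^2=2v^Ty-\|v\|^2=\|h\|^2-\|v-h\|^2+2v^TVh\le E.\qquad\square$$

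We now state the guarantee for NTAOT.

**Theorem 1.** *Let $A$ be any matrix with $\|a_i\|\le1$, and let $y=Ax+\eta$, where $(x,\eta)$ is $\phi$-smooth. NTAOT uses a number of arithmetic operations polynomial in $m$, $n$ and $\log(X/\varepsilon)$. Its $K$-sparse output satisfies*
$$\mathbb P\big(\|x\|_\infty\le X,\ \|y\|\le X,\ \|y-A\hat x\|>\|\eta\|+\varepsilon\big)\le\frac{\phi k\Theta}{K},$$
*where*
$$\Theta=C\nu^{11}\exp\Big(2\sqrt{5\log(n/k)\log\nu}\Big).$$
*In particular, $\Theta=\exp\big(O(\sqrt{\log n\log\log n})\big)$ when $m$ and $\log(X/\varepsilon)$ are polynomial in $n$.*

*Proof.* The operation count follows from Lemma 2(ii) and the bound on the number of tests. If $F<k$, the claimed bound exceeds $1$, so assume $F\ge k$.

Let $\mathcal G'$ be the event that $\mathcal G$ holds, $\|x\|_\infty\le X$ and $\|y\|\le X$. If level $p$ is completed and $j$ is then open, put $Z_{j,p}=|x_j|d_j/\theta_p$ at that moment. Otherwise put $Z_{j,p}=0$. Let $Z=\sum_{j\in S}\sum_pZ_{j,p}$ and $\bar\eta=\|\eta\|+\varepsilon/5$.

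Suppose that $\mathcal G'$ holds and level $p$ has just been completed. The noise and the closed part of the signal together have $M$-norm at most $\|\eta\|+nX\zeta\le\bar\eta$. Since $|u_j|\le3\theta_p$ for open $j$,
$$E=y^TMy\le3\theta_p^2\sum_jZ_{j,p}+\bar\eta\sqrt E.$$
Hence

$$E\le\bar\eta^2+6\theta_p^2\sum_jZ_{j,p}.\tag{9}$$

Nothing is selected at level $0$, because $|u_i|\le\|y\|\le\theta_0$. An index selected at level $p+1$ is released. By (3), this lowers $E$ by at least $u_i^2/2\ge\theta_p^2/8$.

Assume now that $Z<F/48$. If the final value of $E$ exceeds $\bar\eta^2$, then (9) bounds the total number of selections by $48Z<F$. In that case level $P$ is completed, and (9) gives $E\le\bar\eta^2+6n\theta_P^2$. Since $\theta_P\le\varepsilon/(5n)$, the final value satisfies $\sqrt E\le\|\eta\|+\varepsilon$ in either case.

It remains to bound $Z$. Fix $j\in S$, and condition on $\eta$ and the other entries of $x$. An even density that is nonincreasing on $[0,\infty)$ is a mixture of uniform densities on intervals $[-\sigma,\sigma]$. On $[-X,X]$, a component with $\sigma>X$ is dominated by the uniform density with $\sigma=X$. As $Z_{j,p}\le D_p$ in each component, Lemma 4 yields
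$$\mathbb E\Big[1_{\mathcal G'}\min\Big\{n,\sum_pZ_{j,p}\Big\}\Big]\le C\phi\nu^4\Lambda.$$
Since $F/48\le n$, Markov's inequality gives $\mathbb P(\mathcal G',\ Z\ge F/48)\le C\phi k\nu^4\Lambda/F$. Finally, $F\ge K/(800\nu^7\Lambda)$, and the failure of $\mathcal G$ or of Lemma 5 contributes at most $3/n\le3/K$. $\square$

Theorem 1 also gives signal recovery. Suppose that $\|Av\|\ge\mu\|v\|$ for all $(K+k)$-sparse $v$ and some $\mu>0$. On success,
$$\|\hat x-x\|\le(2\|\eta\|+\varepsilon)/\mu.$$
If $\eta=0$ and $\varepsilon<\mu\min_{j\in S}|x_j|$, then $S\subseteq H$, and so $\hat x=x$.

## 4 Computational Limits

We use the following form of the PCP theorem [10, Proposition 2.1.2]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some absolute $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

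### 4.1 A well-conditioned gap instance

Let $\mathcal C$ be the set of clauses and $k_0=|\mathcal C|$. Let $\mathcal V$ consist of the $7k_0$ pairs $(c,\alpha)$, where $\alpha$ is a satisfying assignment of the three variables of $c$. For $s\in\mathbb R^{\mathcal V}$, put $(Js)_c=\sum_\alpha s_{c,\alpha}$. Let $Bs$ have the following entries.

- For each clause $c$, the *balance* entry $(Js)_c-\mathbf e^Ts/k_0$.
- For each variable $i$, each pair of clauses $c,c'$ containing it, and each $b\in\{0,1\}$, the *consistency* entry
$$\sum_{\alpha(i)=b}s_{c,\alpha}-\sum_{\alpha'(i)=b}s_{c',\alpha'}.$$

We have $\|J\|^2=7$. The consistency part has at most $8$ nonzeros per row and $12$ per column, all equal to $\pm1$. Hence $\|B\|^2\le7+96=103$. Put $\vartheta=1-\epsilon_0/288$.

The next lemma says that, for a far formula, an approximate solution of $Bs=0$ must spread its positive mass.

**Lemma 6.** Suppose that the formula is far and $\mathbf e^Ts>0$. Then there is a vector $\pi$ with $0\le\pi\le s_+$ and $\mathbf e^T\pi=\mathbf e^Ts$ such that
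$$\|\pi\|^2\le\vartheta(\mathbf e^Ts)^2/k_0+2\|Bs\|^2.$$

*Proof.* By scaling, assume $\mathbf e^Ts=k_0$. Then $\|Js\|^2\le k_0+\|Bs\|^2$.

At most $16\|Bs\|^2$ entries of $Bs$ have magnitude at least $1/4$. For each of them, discard its clause, or one of its two clauses. Every remaining clause has $(Js)_c>3/4$. Call it *spread* if two of its entries are at least $1/24$.

Let $c$ be a remaining clause that is not spread, and let $\alpha_c$ index its largest entry. For each variable of $c$, the entries that disagree with $\alpha_c$ on this variable sum to less than $1/4$. Those that agree therefore sum to more than $1/2$. If two such clauses assigned different values to a variable, a consistency entry would exceed $1/4$ in magnitude, and one of the two would have been discarded. Thus a single assignment satisfies all these clauses. Since the formula is far, at least $\epsilon_0k_0-16\|Bs\|^2$ clauses are spread.

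For every clause, choose $0\le\pi_{c,\alpha}\le(s_{c,\alpha})_+$ with sum $((Js)_c)_+$. For a spread clause, do so with two entries at least $1/24$. The sum of squares within a clause is at most $(Js)_c^2$, and at most $(Js)_c^2-1/288$ if the clause is spread. Hence
$$\|\pi\|^2\le k_0+\|Bs\|^2-\frac{\epsilon_0k_0-16\|Bs\|^2}{288}\le\vartheta k_0+2\|Bs\|^2.$$
Since $\mathbf e^T\pi\ge k_0$, scaling $\pi$ down finishes the proof. $\square$

We now force this spreading to occur many times in succession. Each stage receives its own variables, which keeps the norm of the matrix bounded.

**Lemma 7.** There is an absolute constant $C_0$ with the following property. Given a formula and $\kappa\ge484$, one can construct in time $k_0^{O(\log\kappa)}$ a rational instance $(A,y^0,k)$ with
$$\kappa^{-1}I\preceq A^TA\preceq I,\qquad\kappa\le k\le n\le m,\qquad\log(en/k)\le C_0\log^2\kappa,$$
such that the following hold.

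(i) If the formula is satisfiable, some $\bar x\in\{0,1\}^n$ with $k$ ones satisfies $\|y^0-A\bar x\|^2\le4k/\kappa$.

(ii) If the formula is far and $1\le r\le\kappa/(C_0\log^2\kappa)$, every $rk$-sparse $z$ satisfies
$$\|y^0-Az\|^2\ge\frac{k}{C_0\,r\log^2\kappa}.$$

*Proof.* Let $t=O(\log\kappa)$ be the least integer with $\vartheta^t\le1/(4\kappa)$. Put $k_1=k_0^t$ and $k=(t+1)k_1$. Choose $C_0$ so that $121\cdot64(t+1)^2\le C_0\log^2\kappa$ for all $\kappa\ge484$.

The unknown is $z=(z^0,\dots,z^t)$, where layer $z^l$ is indexed by $\mathcal V^l\times\mathcal C^{t-l}$. For $l\ge1$, a tuple $v\in\mathcal V^{l-1}\times\mathcal C^{t-l}$ fixes every position except the $l$-th. It determines fibers $z^{l-1}_v\in\mathbb R^{\mathcal C}$ and $z^l_v\in\mathbb R^{\mathcal V}$, and these fibers partition layers $l-1$ and $l$. Define a linear system $Gz=f$ through its residual:
$$R^2:=\|Gz-f\|^2=\|z^0-\mathbf e\|^2+\sum_{l,v}R_{l,v}^2,$$
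$$R_{l,v}^2:=\|Bz^l_v\|^2+\|z^{l-1}_v-Jz^l_v\|^2.$$
Each layer occurs for at most two values of $l$, so $\|G\|^2\le103+14+2+1=120$.

Let $\lambda\le1$ be a power of two with $121/\kappa\le\lambda^2\le484/\kappa$, and set
$$A=\frac1{11}\begin{pmatrix}G\\ \lambda I\end{pmatrix},\qquad y^0=\frac1{11}\begin{pmatrix}f\\0\end{pmatrix}.$$
The bounds on $A^TA$ follow. The bounds on the dimensions follow from $k_1\ge2^t\ge\kappa$ and $k\le n\le2\cdot7^tk_1$.

(i) Fix a satisfying assignment. Let an entry of $\bar x$ be $1$ exactly when all pairs $(c,\alpha)$ in its index agree with this assignment. Every layer then has $k_1$ ones, and $G\bar x=f$. The squared residual is $\lambda^2k/121\le4k/\kappa$.

(ii) Put $K=rk$, so that $k_1\le K\le\kappa k_1$. We construct vectors $\pi^l$ with $0\le\pi^l\le(z^l)_+$. Start with the entrywise minimum $\pi^0=\min\{\mathbf e,(z^0)_+\}$, for which
$$\|\pi^0\|^2\le k_1,\qquad\mathbf e^T\pi^0\ge k_1-\sqrt{k_1}\,R.$$

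Given $\pi^{l-1}$, consider a tuple $v$ and write
$$s=z_v^l,\qquad\mu=\mathbf e^T\pi_v^{l-1},\qquad\mu'=\min\{\mu,(\mathbf e^Ts)_+\}.$$
If $\mu'=0$, let $\pi^l_v=0$. Otherwise let $\pi_v^l$ be the vector from Lemma 6 multiplied by $\mu'/\mathbf e^Ts\le1$. In both cases $\mathbf e^T\pi^l_v=\mu'$ and

$$\|\pi_v^l\|^2\le\vartheta\mu^2/k_0+2R_{l,v}^2\le\vartheta\|\pi_v^{l-1}\|^2+2R_{l,v}^2.\tag{10}$$

Little mass is lost in this step. Because $B$ contains the balance entries, $z_v^{l-1}$ is within distance $\sqrt2R_{l,v}$ of the constant vector $(\mathbf e^Ts/k_0)\mathbf e$. Summing over the positive entries of $z_v^{l-1}$ gives
$$\mu\le(\mathbf e^Ts)_++\sqrt{2\|z_v^{l-1}\|_0}\;R_{l,v}.$$
Thus $\mu-\mu'\le\sqrt{2\|z_v^{l-1}\|_0}\,R_{l,v}$. By the Cauchy–Schwarz inequality, the total loss over all $l$ and $v$ is at most $\sqrt{2K}R$. Therefore

$$\mathbf e^T\pi^t\ge k_1-(1+\sqrt2)\sqrt K\,R.\tag{11}$$

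On the other hand, (10) gives $\|\pi^t\|^2\le\vartheta^tk_1+2R^2$. The vector $\pi^t$ is $K$-sparse, so

$$\mathbf e^T\pi^t\le\sqrt{K\vartheta^tk_1}+\sqrt{2K}\,R\le k_1/2+\sqrt{2K}\,R.\tag{12}$$

Combining (11) and (12) yields $R\ge k_1/(8\sqrt K)$. Consequently,
$$\|y^0-Az\|^2\ge\frac{R^2}{121}\ge\frac{k}{121\cdot64(t+1)^2\,r}.\qquad\square$$

### 4.2 Worst-case signals

Put $c_*=1/(400C_0)$, and let $\mathrm{OPT}$ denote the optimal value of (1).

**Theorem 2.** *Fix $\kappa\ge484$ and $r,\varrho\ge1$ with*
$$r\varrho\le c_*\kappa/\log^2\kappa.$$
*Given a rational instance of (1) with $\kappa^{-1}I\preceq A^TA\preceq I$, it is NP-hard to find an $rk$-sparse vector $\hat x$ with*
$$\|y-A\hat x\|^2\le\varrho\,\mathrm{OPT}+1.$$
*In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains the ratio $O(\kappa^\beta)$ for any $\beta<1$.*

*Proof.* Use the instance of Lemma 7 with $y=y^0$. If the formula is satisfiable, then $k\ge\kappa$ gives $\varrho\,\mathrm{OPT}+1\le5\varrho k/\kappa$. If it is far, every $rk$-sparse vector has squared residual at least $400\varrho k/\kappa$. Thus the residual of $\hat x$ distinguishes the two cases. For the last claim, take $\kappa$ to be a large constant. $\square$

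Every restricted condition number of this matrix is at most $\kappa$, so Theorem 2 proves the conjecture of [2]. For randomized algorithms, the same proof needs only $\mathrm{NP}\ne\mathrm{RP}$.

### 4.3 Perturbed signals

We say that an algorithm *attains the ratio $r$ for $(\kappa,\delta)$* if it has the following property. Let $\kappa^{-1}I\preceq A^TA\preceq I$, let $\bar x$ be $k$-sparse, let $x_j=\bar x_j(1+\delta g_j)$, and let $\eta$ be independent of $g$. The algorithm receives $A$, $y=Ax+\eta$, $k$, $\kappa$, $\delta$, $\varepsilon$, and a number $X$ that bounds $\|x\|_\infty$ and $\|y\|$ with probability at least $0.9$. With probability at least $1/2$, it returns an $rk$-sparse $\hat x$ with $\|y-A\hat x\|\le\|\eta\|+\varepsilon$.

Theorem 1 provides the ratio $O((1+1/\delta)\Theta)$ for every $\kappa$. (If the required $K$ exceeds $n$, ordinary least squares suffices.) The next theorem shows that the exponent of $1/\delta$ is optimal. It is stated for the bit model, in which digits of real inputs are supplied on request. The reduction works equally in the arithmetic model.

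**Theorem 3.**

(i) *Fix $\kappa\ge484$, $0<\delta\le1/\kappa$ and $1\le r\le c_*\kappa/\log^2\kappa$. If a randomized polynomial-time algorithm attains the ratio $r$ for $(\kappa,\delta)$, then $\mathrm{NP}=\mathrm{RP}$.*

(ii) *Fix $\beta\in(0,1)$. If a randomized polynomial-time algorithm attains the ratio $\delta^{-\beta}\exp((\log n)^\beta)$ for $(1/\delta,\delta)$ and all $\delta\in(0,1)$, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

*Proof.* (i) Take the instance of Lemma 7 and draw $N\sim\mathcal N(0,I_m)$. Run the algorithm on $y=y^0+\delta N$ with $X=m$ and $\varepsilon=1/(3m)$. Accept if its output is $rk$-sparse and $\|y^0-A\hat x\|^2\le300k/\kappa$. By Lemma 7(ii), a far formula is never accepted.

Suppose that the formula is satisfiable, and let $S=\operatorname{supp}(\bar x)$. Since $\|A\|\le1$, we may take independent vectors
$$g\sim\mathcal N(0,I_S),\qquad\eta\sim\mathcal N\big(y^0-A\bar x,\ \delta^2(I-A_SA_S^T)\big).$$
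For $x=\bar x+\delta g$, the vector $Ax+\eta$ has exactly the law of $y^0+\delta N$, and we identify the two. Thus the reduction produces a valid perturbed instance without knowing $S$.

Put $K=\min\{n,\lfloor rk\rfloor\}$ and $\ell=\log(en/K)$. The following three events each have probability at least $0.95$:
$$\|g\|^2\le20k,\qquad\|N\|^2\le20m,$$

$$|N^T(y^0-Az)|\le\sqrt{20K\ell}\,\|y^0-Az\|\quad\text{for all $K$-sparse }z.\tag{13}$$

The first two follow from Markov's inequality, and they show that $X=m$ is admissible. For (13), the vectors $y^0-Az$ lie in at most $e^{K\ell}$ subspaces of dimension at most $K+1$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, the failure probability is at most $e^{K\ell+K-5K\ell}\le e^{-3}$.

With probability at least $0.35$, these events hold and the algorithm succeeds. Write $v=y^0-A\hat x$ and $v'=y^0-Ax$. Then
$$\|v'\|^2\le8k/\kappa+40\delta^2k\le9k/\kappa,\qquad\|\eta\|=\|v'+\delta N\|\le\sqrt m.$$
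Success therefore implies $\|v+\delta N\|^2\le\|v'+\delta N\|^2+1$. By (13),
$$2\delta|N^Tv|\le\|v\|^2/2+40\delta^2K\ell,$$
and the same bound holds for $v'$. Also $\delta^2K\ell\le k/\kappa$, because $\ell\le C_0\log^2\kappa$. Hence
$$\|v\|^2\le3\|v'\|^2+160\delta^2K\ell+2\le189k/\kappa,$$
and the formula is accepted.

(ii) Choose an integer $a>\beta/(1-\beta)$, and put $\kappa=1/\delta=\lceil\exp((\log k_0)^a)\rceil$. The instance has quasi-polynomial size, with $\log n=O((\log k_0)^{a+1})$. Thus $(\log n)^\beta=o(\log\kappa)$, and the assumed ratio is $\kappa^{\beta+o(1)}$. For large $k_0$, this is at most $c_*\kappa/\log^2\kappa$, so the reduction in (i) applies. $\square$

## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, no efficient search direction or thresholding rule can reduce the worst-case sparsity overhead below $\kappa$ by more than logarithmic factors. For randomly perturbed signals, a Newton-type optimal thresholding algorithm removes the condition number at the price $1/\delta$. Together with [2], these results identify $\min\{\kappa,1/\delta\}$ as the overhead of efficient algorithms, up to subpolynomial factors and under the stated complexity assumptions.

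Several questions remain. We do not know whether $\Theta$ can be made polylogarithmic for all $n/k$, or whether the factor $\log^2\kappa$ can be removed. The lower bounds use noisy data and sparse outputs, so they do not settle noiseless recovery. The constants in NTAOT were chosen for the proof, and its numerical performance has not been tested.

## References

1. S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997).
2. K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).
3. R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006).
4. E. Candès, Y. Plan, Near-ideal model selection by $\ell_1$ minimization, Ann. Statist. 37 (2009).
5. G. Chandrasekaran, R. Meka, K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211 (2025).
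6. K. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).
7. M. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, SODA (2017).
8. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, Generalization in adaptive data analysis and holdout reuse, NIPS (2015).
9. A. Esposito, M. Gastpar, I. Issa, Generalization error bounds via Rényi-, $f$-divergences and maximal leakage, IEEE Trans. Inform. Theory 67 (2021).
10. U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).
11. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002).
12. D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT (2015).
13. S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser (2013).
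14. T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).
15. H. Lin, V. Mirrokni, D. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588 (2026).
16. N. Meng, Y.-B. Zhao, Newton-type optimal thresholding algorithms for sparse optimization problems, arXiv:2104.02371 (2021).
17. B. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
18. D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).
19. Z.-F. Sun, N. Meng, Y.-B. Zhao, Sparse descent subspace-Newton thresholding algorithm for sparse optimization problems, arXiv:2610.41318 (2026).
20. J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
21. D. Wipf, B. Rao, Comparing the effects of different weight distributions on finding sparse representations, NIPS (2005).
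22. Y. Zhang, M. Wainwright, M. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT (2014).
23. Y.-B. Zhao, Optimal $k$-thresholding algorithms for sparse optimization problems, SIAM J. Optim. 30 (2020).
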